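# Iterated Pseudo-Pairing in Multimodal Contrastive Learning and Its Collapse to Rank Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Unpaired data can be brought into multimodal contrastive learning (MMCL) by pseudo-pairing: every item nominates its best match in the other modality, the most confident nominations are kept, and the encoders are retrained on them. Nakada et al. (2023) proved that one such round succeeds when the true pairs can be detected. We ask what repeated rounds do when the unpaired pools are too large for that. For linear encoders and Gaussian data, (i) we identify the large-pool limit of the procedure. (ii) For whitened data, we show that keeping the better half of the nominations, as their algorithm does, drives the representation to **rank at most two**. This holds for every dimension, temperature, regularization strength and generic initialization, once the batch size exceeds an absolute constant. The bound two is sharp. Discarding any fixed fraction bounds the effective rank by a dimension-free constant, whereas discarding nothing equalizes all singular values. (iii) For arbitrary covariances, we prove the same bounds at every local minimizer of the limiting objective.

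## 1 Introduction

Contrastive models such as CLIP learn from paired data, which are scarcer than unpaired data. A common remedy is to let a model trained on a few pairs create more. Since such pairs are unreliable, one usually keeps only those with the highest similarity.

Nakada et al. (2023) gave a theory of this approach for linear encoders of width $r$. Given two pools of $N$ items, their algorithm finds the best match of each item, keeps the top $N$ of the $2N$ candidates, and retrains with an InfoNCE loss. They showed that an SVD approximation of one round recovers the features as well as $N$ true pairs would. The guarantee assumes that the pools hide a perfect matching. Its proof also needs $\log N\lesssim r$, so that the true partner of an item is its best match. They further propose iterating the procedure, and do so on image pools with no instance-level matching.

This leaves a question: *what does iterated pseudo-pairing converge to when the best match is no longer the true partner?* One might expect it to return its initialization, since the pseudo-pairs only repeat what the model already believes. We show that it erases all but two dimensions, and that the confidence filter is the cause.

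**Our contributions** are the following. (i) We derive the limit of the algorithm as $N\to\infty$, for full pools and for mini-batches. (ii) For whitened data, we prove global collapse to rank at most two, show that two cannot be replaced by one, and show that removing the filter removes the collapse. (iii) For arbitrary covariances, we show that no representation of rank three or more is a local minimizer of the objective that the algorithm descends. The main tool is an inequality for Gaussian quadratic forms at their median.

Section 2 defines the algorithm and its limit. Section 3 treats whitened data and Section 4 general covariances. Section 5 discusses the results. All proofs are in the appendices.

### 1.1 Related Works

**Pseudo-pairing.** The closest work is Nakada et al. (2023), from which we take the loss and the algorithm. Related procedures appear in word translation (Artetxe et al., 2017) and vision-language alignment (Mo et al., 2023; Roschmann et al., 2026). Pareek et al. (2025) prove that one round of filtering *observed* noisy pairs helps linear MMCL.

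**Self-training and collapse.** Oymak and Gulcu (2020), Takahashi (2022) and Wu et al. (2026) analyze iterated self-training of a linear predictor. There the parameter is a vector, so the question of rank does not arise. Self-distillation can shrink the set of active basis functions because regularization treats them unequally (Mobahi et al., 2020). Contrastive learning can lose dimensions through strong augmentation or implicit regularization (Jing et al., 2022). Our mechanism is different: it operates with isotropic data, an isotropic penalty and exact minimization.

**Gaussian quadratic forms.** Bock et al. (1987), Székely and Bakirov (2003), Roosta-Khorasani and Székely (2015) and Hallman (2024) compare distribution functions of weighted chi-square sums. We borrow from this literature the technique of perturbing two weights and using unimodality, and the device of subdividing gamma variables. The comparison we need concerns a truncated moment at the median and does not follow from their statements.

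### 1.2 Notation

We write $\lambda_j(A)$ for the $j$-th largest singular value, and $r_{\rm eff}(A)=\operatorname{Tr}(A)/\|A\|$ for the effective rank of a positive semidefinite matrix. The variables $g_1,g_2,\dots$ are independent standard normals. Different occurrences of $\chi^2_n$ are independent, and $n$ may be any positive real. We abbreviate $\mathbb E[X\mathbf 1_{\mathcal A}]$ to $\mathbb E[X;\mathcal A]$.

## 2 Pseudo-Pairing and Its Large-Pool Limit

### 2.1 Data Generating Process and Algorithm

**Assumption 2.1.** The pool $(x_i)_{i\le N}$ is i.i.d. $\mathcal N(0,\Sigma_x)$ in $\mathbb R^{d_1}$, and the pool $(\tilde x_j)_{j\le N}$ is i.i.d. $\mathcal N(0,\Sigma_{\tilde x})$ in $\mathbb R^{d_2}$. Both covariances are positive definite.

This assumption holds throughout. The dependence between the pools is arbitrary, so it covers both independent pools and the Gaussian spiked model with a hidden matching.

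Linear encoders $G_1\in\mathbb R^{r\times d_1}$ and $G_2\in\mathbb R^{r\times d_2}$ enter only through $W=G_1^\top G_2$, and the similarities are $s_{ij}=x_i^\top W\tilde x_j$. We take $3\le r\le \min(d_1,d_2)$. The pools are shuffled independently and cut into batches of size $b$, where $b$ divides $N$. Write $i\sim j$ if $i$ and $j$ belong to the same batch. For a list $\mathcal E$ of pairs and $\nu,\tau,\rho>0$, the loss is

$$
\mathcal L(W;\mathcal E)=-\frac{\nu}{|\mathcal E|}\sum_{(i,j)\in\mathcal E}s_{ij}+H_N(W)+\frac\rho2\|W\|_F^2,
$$

$$
H_N(W)=\frac{\tau}{2N}\sum_{i}\Big[\log\frac1b\sum_{j\sim i}e^{s_{ij}/\tau}+\log\frac1b\sum_{j\sim i}e^{s_{ji}/\tau}\Big].
$$

> **Algorithm 1 (Iterated pseudo-pairing).** Input: $W^{(0)}\neq0$ and a retention rate $\alpha\in(0,1]$. For $t=0,1,\dots$:
>
> 1. Each of the $2N$ items nominates the pair it forms with its most similar item of the other modality in its batch, under $W^{(t)}$.
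> 2. Let $\hat{\mathcal E}(W^{(t)})$ list the $\lceil2\alpha N\rceil$ nominations of highest similarity.
> 3. Let $W^{(t+1)}=\mathcal T_N(W^{(t)})$ minimize $\mathcal L(\,\cdot\,;\hat{\mathcal E}(W^{(t)}))$ over matrices of rank at most $r$.

**Remark 2.1.** With $b=N$ and $\alpha=1/2$, one round is Algorithm 1 of Nakada et al. (2023). We read their threshold rule as selecting among the nominated pairs, which yields the $N$ pairs for which their loss is normalized. We list a mutually nominated pair twice. Listing it once gives the same limit (Appendix A.1).

Step 2 maximizes the total similarity over all lists of that length in which each item nominates at most once. Algorithm 1 is therefore an alternating minimization, and it never increases $F_N(W)=\mathcal L(W;\hat{\mathcal E}(W))$. Let $S_N(W)$ be the average of $x_i\tilde x_j^\top$ over $\hat{\mathcal E}(W)$.

### 2.2 The Limit

We let $N\to\infty$ with the dimensions fixed, in either of two regimes.

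- **Mini-batches.** Here $b\ge2$ is fixed, with $2^{-b}<1-\alpha$ if $\alpha<1$. Set $c_N=1$, let $\eta$ be the maximum of $b$ independent standard normals, and let $h(q)=\tau\,\mathbb E\log\big(\frac1b\sum_{j\le b}e^{\sqrt q\,g_j/\tau}\big)$.
- **Full pools.** Here $b=N$, which we denote by $b=\infty$. Set $c_N=\sqrt{2\log N}$ and $\eta=1$. Let $h(q)=q/(2\tau)$ for $q\le\tau^2$ and $h(q)=\sqrt q-\tau/2$ otherwise.

Let $a_1\ge a_2\ge\cdots$ be the squared singular values of $M=\Sigma_x^{1/2}W\Sigma_{\tilde x}^{1/2}$, and let $Q=\sum_ka_kg_k^2$, independent of $\eta$. The rescaled similarity of a nomination has the limiting law of $\eta\sqrt Q$. Define $u$ by $\mathbb P(\eta\sqrt Q>u)=\alpha$, with $u=-\infty$ if $\alpha=1$, and set

$$
\Phi(W)=\frac1\alpha\mathbb E[\eta\sqrt Q;\ \eta\sqrt Q>u],\qquad H(W)=\mathbb E\,h(Q),\qquad F=H-\nu\Phi+\frac\rho2\|\cdot\|_F^2,
$$

with $\Phi(0)=0$. The limiting round is

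$$
\mathcal T(W)=\operatorname*{arg\,min}_{\operatorname{rank}V\le r}\Big\{H(V)+\frac\rho2\|V\|_F^2-\nu\langle\nabla\Phi(W),V\rangle\Big\}.\tag{2.1}
$$

**Proposition 2.1.** The functions $\Phi$ and $H$ are convex, and $\Phi$ is $C^1$ away from $0$. The following hold in probability as $N\to\infty$.

(a) $c_N^{-2}F_N(c_NW)\to F(W)$ uniformly on compact sets, and $c_N^{-1}S_N(W)\to\nabla\Phi(W)$ uniformly over $W\ne0$.

(b) For each $W\ne0$, the distance from $c_N^{-1}\mathcal T_N(W)$ to $\mathcal T(W)$ tends to $0$. If both covariances are identity matrices, then over nonzero $W$ of rank at most $r$, $\mathcal T$ is single-valued and the convergence is uniform.

## 3 Collapse under Confidence Filtering

We first remove anisotropy as a possible cause of collapse. With large pools, this can be arranged by whitening.

**Assumption 3.1.** $\Sigma_x=I_{d_1}$ and $\Sigma_{\tilde x}=I_{d_2}$.

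### 3.1 Main Results

**Theorem 3.1.** For every $\alpha\in(0,1)$ there are constants $b_0$ and $K$, depending only on $\alpha$, with the following property. Suppose that Assumption 3.1 holds, that $b_0\le b\le\infty$, and that $W^{(0)}$ has rank $r$ with distinct nonzero singular values. Fix any $\nu,\tau,\rho>0$ and $\varepsilon\in(0,1)$. Then there is $t_0$ such that, with probability tending to one as $N\to\infty$, the following hold simultaneously for all $t\ge t_0$:

(i) $r_{\rm eff}(W^{(t)\top}W^{(t)})\le K$;

(ii) if $\alpha\le1/2$, then $\lambda_3(W^{(t)})\le\varepsilon\,\lambda_1(W^{(t)})$.

One can take $t_0\le C\log(2/\varepsilon)$, with $C$ independent of $\varepsilon$.

Nothing is assumed about the quality of $W^{(0)}$. It may have exactly the right singular vectors and be arbitrarily well conditioned. The next result shows that the second dimension can survive.

**Theorem 3.2.** Suppose that Assumption 3.1 holds, $\alpha=1/2$ and $b_0\le b\le\infty$. Let $\varepsilon>0$ be sufficiently small, and then let $\rho\tau$ be sufficiently large. If $W^{(0)}$ has rank $r$ and satisfies $\lambda_2\ge(1-\varepsilon)\lambda_1$ and $\lambda_3\le\varepsilon\lambda_1$, then with probability tending to one every $W^{(t)}$ satisfies both inequalities.

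Without the filter, the outcome is reversed. The range $\nu\ge1$ below is the one used by Nakada et al. (2023).

**Theorem 3.3.** Suppose that Assumption 3.1 holds, $\alpha=1$, $\nu\ge1$, $2\le b\le\infty$, and $W^{(0)}$ has rank $r$. For every $\varepsilon>0$ there is $t_0$ such that, with probability tending to one, $\lambda_r(W^{(t)})\ge(1-\varepsilon)\lambda_1(W^{(t)})$ for all $t\ge t_0$.

### 3.2 Why Two Dimensions Remain

Two effects compete in $\Phi$. Concavity of the square root favors equal weights $a_k$. Selecting the upper tail rewards variance in $Q$, which favors unequal weights. To compare them, write the partial derivatives of $\Phi$ and $H$ in $a_k$ as

$$
\Phi_k=\frac1{2\alpha}\mathbb E[\eta g_k^2Q^{-1/2};\ \eta\sqrt Q>u],\qquad H_k=\mathbb E[g_k^2h'(Q)].
$$

Let $\alpha<1$, so that $u>0$. For $k\ne l$, let $p^*$ be the density of $Q^*=Q+a_k\chi_2^2+a_l\chi_2^2$, and define

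$$
\ell(z)=\mathbb E[(z/Q^*)^{3/2};\ Q^*>z],\qquad\delta(z)=2zp^*(z)-\ell(z),\qquad D_{kl}(a)=\mathbb E[\eta^4\delta(u^2/\eta^2);\ \eta>0].
$$

**Proposition 3.1.** Let $\alpha<1$. The functions $\Phi_k>0$ and $D_{kl}$ are continuous on $[0,\infty)^r\setminus\{0\}$, and

$$
\Phi_k-\Phi_l=\frac{a_k-a_l}{2\alpha u^3}\,D_{kl}.\tag{3.1}
$$

There are $b_0$, $C_0\ge1$ and $K_0\ge3$, depending only on $\alpha$, such that for $b_0\le b\le\infty$ and $a_1\ge\dots\ge a_r\ge0$ with $a_1>0$:

(a) $\Phi_l\le C_0\Phi_k$ for all $k,l$.

(b) If $\sum_ka_k\ge K_0a_1$, then $D_{kl}>0$ for all $k\ne l$.

(c) If $\alpha\le1/2$, $3\le m\le r$, and $a_k=0$ for $k>m$, then $D_{m-1,m}>0$.

(d) If $\alpha\le1/2$, then $D_{12}(1,0,\dots,0)>0$. If $\alpha=1/2$, then $D_{12}(1,1,0,\dots,0)<0$.

Part (c) is the main inequality. Among three or more directions, the filter always pushes the two weakest apart. By part (d), this fails for two equal directions.

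## 4 Extension to General Covariances

Without whitening, the singular vectors move and the dynamics no longer reduces to the singular values. The rank bounds still hold at every stable state.

**Theorem 4.1.** Let the covariances and $\nu,\tau,\rho>0$ be arbitrary, let $\alpha<1$, and let $b_0\le b\le\infty$. Every local minimizer $W$ of $F$ over matrices of rank at most $r$ satisfies $r_{\rm eff}(M^\top M)\le K$. If $\alpha\le1/2$, then $\operatorname{rank}W\le2$.

Consequently, for $\alpha\le1/2$, every fixed point of $\mathcal T$ that attracts a neighborhood has rank at most two. Moreover, the global minimizers of $F_N$ over matrices of rank at most $r$ satisfy $\lambda_3/\lambda_1\to0$ in probability.

We can also say where the features move. The estimator analyzed by Nakada et al. (2023) is the rank-$r$ SVD of the contrastive cross-covariance $\hat S=\nu S_N(W^{(0)})-\nabla H_N(W^{(0)})$.

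**Proposition 4.1.** Let $b=N$ and fix $W^{(0)}$ of rank $r$. As $N\to\infty$, the top-$r$ left and right singular subspaces of $\hat S$ converge in probability to the column spaces of $\Sigma_xW^{(0)}$ and $\Sigma_{\tilde x}W^{(0)\top}$.

On large pools, this estimator performs one step of the power method on each marginal covariance. In a spiked model with isotropic noise, that step reduces the $\sin\Theta$ error even when the pools are independent. A smaller $\sin\Theta$ error is therefore not evidence that any pair was detected.

## 5 Discussion

Confidence filtering is meant to protect self-training from bad pseudo-pairs. On large pools it selects the items with the largest embeddings, which reinforces the directions that are already strong. In our setting, no choice of temperature or regularization strength prevents the resulting collapse.

Our results concern Gaussian data and unnormalized linear encoders, with $N\to\infty$ at fixed dimension. The constants $b_0$ and $K$ are dimension-free, but we have not made them explicit. For general covariances we bound the rank of stable states and do not prove convergence from generic initializations. The image experiment of Nakada et al. (2023) uses clustered data, nonlinear encoders and a validation check on each update, none of which we model.

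## References

Abramowitz, M. and Stegun, I. (1964). *Handbook of Mathematical Functions*.

Artetxe, M., Labaka, G., and Agirre, E. (2017). Learning bilingual word embeddings with (almost) no bilingual data. *ACL*.

Bock, M. E., Diaconis, P., Huffer, F. W., and Perlman, M. D. (1987). Inequalities for linear combinations of gamma random variables. *Canad. J. Statist.* 15.

Bovier, A. (2006). *Statistical Mechanics of Disordered Systems*. Cambridge.

Chen, J. and Rubin, H. (1986). Bounds for the difference between median and mean of gamma and Poisson distributions. *Statist. Probab. Lett.* 4.

Hallman, E. (2024). Extremal bounds for Gaussian trace estimation. arXiv:2411.15454.

Jing, L., Vincent, P., LeCun, Y., and Tian, Y. (2022). Understanding dimensional collapse in contrastive self-supervised learning. *ICLR*.

Mo, S., Kim, M., Lee, K., and Shin, J. (2023). S-CLIP: Semi-supervised vision-language learning using few specialist captions. *NeurIPS*.

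Mobahi, H., Farajtabar, M., and Bartlett, P. (2020). Self-distillation amplifies regularization in Hilbert space. *NeurIPS*.

Nakada, R., Gulluk, H. I., Deng, Z., Ji, W., Zou, J., and Zhang, L. (2023). Understanding multimodal contrastive learning and incorporating unpaired data. arXiv:2302.06232.

Oymak, S. and Gulcu, T. C. (2020). Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006.

Pareek, D., Oh, S., and Du, S. S. (2025). Understanding the gain from data filtering in multimodal contrastive learning. *NeurIPS*.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *J. Risk* 2.

Roosta-Khorasani, F. and Székely, G. J. (2015). Schur properties of convolutions of gamma random variables. *Metrika* 78.

Roschmann, S., Krzakala, P., Mazelet, S., Bouniot, Q., and Akata, Z. (2026). SOTAlign: Semi-supervised alignment of unimodal vision and language models via optimal transport. arXiv:2602.23353.

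Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126.

Takahashi, T. (2022). The role of pseudo-labels in self-training linear classifiers on high-dimensional Gaussian mixture data. arXiv:2205.07739.

Wu, M., Yang, A. Y., and Sun, Q. (2026). Why self-training helps and hurts: Denoising vs. signal forgetting. arXiv:2602.14029.

Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.* 6.

## Appendix A. Proofs

The lemmas on $h$ and on quadratic forms used here are proved in Appendix B.

### A.1 Proof of Proposition 2.1

Let $\Phi_N(W)=\langle S_N(W),W\rangle$. This is a maximum of linear functions of $W$, so it is convex with subgradient $S_N(W)$. The function $H_N$ is also convex. We first show that, for fixed $W$,

$$
c_N^{-1}\Phi_N(W)\to\Phi(W),\qquad c_N^{-2}H_N(c_NW)\to H(W).\tag{A.1}
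$$

Upper-tail means are continuous in the Wasserstein-1 distance. For the first limit, it therefore suffices that the empirical law of the rescaled similarities of the nominations converges in that distance to the law of $\eta\sqrt Q$. Write $x_i=\Sigma_x^{1/2}\mathbf g_i$ and $\tilde x_j=\Sigma_{\tilde x}^{1/2}\tilde{\mathbf g}_j$. Both $\|M^\top\mathbf g_i\|^2$ and $\|M\tilde{\mathbf g}_j\|^2$ have the law of $Q$.

*Fixed $b$.* The shuffles are independent and the empirical law of each pool converges. Hence the $4b$ vectors in any two batches converge jointly in law to independent Gaussians, with bounded moments. Batch averages of continuous functions of polynomial growth thus converge in $L^2$ to their expectations under independence. Under independence, given $x_i$, the similarities in row $i$ are i.i.d. $\mathcal N(0,\|M^\top\mathbf g_i\|^2)$. The same holds for columns, and (A.1) follows.

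*Full pools.* For fixed $v$,

$$
c_N^{-1}\max_j\langle v,\tilde{\mathbf g}_j\rangle\to\|v\|,\qquad\frac{\tau}{c_N^2}\log\frac1N\sum_je^{c_N\langle v,\tilde{\mathbf g}_j\rangle/\tau}\to h(\|v\|^2).
$$

The second limit is the free energy of Derrida's random energy model (Bovier, 2006, Chapter 9). Both left sides vanish at $v=0$ and have Lipschitz constant at most $c_N^{-1}\max_j\|\tilde{\mathbf g}_j\|=O_{\mathbb P}(1)$. They therefore converge uniformly on compact sets and are $O_{\mathbb P}(1)\|v\|$. Substitute $v=M^\top\mathbf g_i$ and apply the law of large numbers in $i$. Treating columns likewise gives (A.1). No independence between the pools is used.

The limits $\Phi$ and $H$ are convex. For $\alpha<1$, we have $\Phi=\min_z\{z+\alpha^{-1}\mathbb E(\eta\|M^\top\mathbf g\|-z)_+\}$ (Rockafellar and Uryasev, 2000). When $W\ne0$, the unique minimizer is $u$, so $\Phi$ is differentiable by the envelope theorem, with the derivatives $\Phi_k$ given in Section 3.2. For $\alpha=1$ differentiability is immediate. A differentiable convex function is $C^1$.

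Pointwise convergence of convex functions is locally uniform. Their subgradients converge uniformly on compact sets where the limit is $C^1$ (Rockafellar, 1970, Theorems 10.8 and 24.5, applied along almost surely convergent subsequences). Since $S_N$ and $\nabla\Phi$ are scale-invariant, this proves (a).

It follows that $c_N^{-2}\mathcal L(c_NV;\hat{\mathcal E}(W))$ converges to the objective in (2.1), uniformly in $W\neq0$ and locally uniformly in $V$. These objectives are $\rho$-strongly convex, hence uniformly coercive, so their constrained minimizers approach $\mathcal T(W)$. In the whitened case the minimizer is unique by Section A.3, and compactness of the unit sphere gives uniformity. This proves (b).

Finally, we justify Remark 2.1. By the uniform convergence of the maxima, with probability tending to one, every $x_i$ that is a unique best match has $\|\mathbf g_i\|\ge c_N/2$. There are $o(N)$ such indices. Removing duplicates thus changes the nominations retained from $o(N)$ items, which changes $S_N$ by $o_{\mathbb P}(c_N)$. ∎

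### A.2 Proof of Proposition 3.1

In polar coordinates, $Q^*=w\,\chi^2_{r+4}$, where $w$ is independent of the chi-square factor, almost surely positive, and linear in $a$. Hence $zp^*(z)=\mathbb E\,\varphi(z/w)$, where $\varphi(y)$ is $y$ times the $\chi^2_{r+4}$ density. So $\delta$ is bounded and jointly continuous in $(a,z)$, and $D_{kl}$ is continuous. The integrand of $\Phi_k$ is at most $\eta^2g_k^2/u$, so $\Phi_k$ is continuous too.

Let $p$ be the density of $Q$. Weighting by $g_k^2$ turns the $\chi_1^2$ variable $g_k^2$ into a $\chi_3^2$ variable, so it turns $p$ into $T_{a_k}p$, in the notation of Appendix B. Condition on $\eta>0$ and put $z=u^2/\eta^2$. By (B.1) and integration by parts,

$$
\frac\eta2\int_z^\infty\frac{T_{a_k}p-T_{a_l}p}{\sqrt q}\,dq=-\eta(a_k-a_l)\int_z^\infty\frac{(p^*)'}{\sqrt q}\,dq=(a_k-a_l)\frac{\eta^4\delta(z)}{2u^3}.
$$

This proves (3.1).

The remaining claims are invariant under rescaling $a$ and $\eta$. Normalize $\mathbb EQ=1$, and divide $\eta$ by $\sqrt{2\log b}$ when $b<\infty$. Then $\eta\to1$ in every $L^p$ as $b\to\infty$. Constants below depend only on $\alpha$. Markov's inequality and the bound

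$$\mathbb P(Q\le\epsilon)\le e\,\mathbb Ee^{-Q/\epsilon}\le e(1+2/\epsilon)^{-1/2}$$

show that $c\le u\le C$ for large $b$. Write $Z=u^2/\eta^2$ on $\{\eta>0\}$.

**(a)** We have $\Phi_k\le\mathbb E\eta^2/(2\alpha u)$. The event defining $\Phi_k$ has probability $\alpha$. Outside a set of probability $\alpha/2$, we have $\eta\ge1/2$, $g_k^2\ge c$ and $Q\le C$. Thus $\Phi_k$ is also bounded below.

**(b)** It suffices to show that $D_{kl}\to\infty$ along any sequence, of arbitrary dimensions, with $a_1\to0$ and $b\to\infty$ (allowing $b=\infty$). Along it, $u\to1$ and $Q,Q^*,Z\to1$ in probability. Since $\ell\le1$, it is enough to prove $\mathbb E[p^*(Z);|Z-1|\le1/2]\to\infty$. We may condition on $\eta>0$.

The events $Q>Z$ and $Q<Z$ have probabilities tending to $\alpha$ and $1-\alpha$. The law of $Q^*$ is that of $Q$ under the weight $g_k^2g_l^2$. Hence both $\mathbb P(Q^*>Z)$ and $\mathbb P(Q^*<Z)$ eventually exceed $4\kappa$, for a constant $\kappa>0$.

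For either of $Q^*$ and $Z$, let $J(\beta)$ be the interval between its $\beta$ and $1-\beta$ quantiles. By the preceding bound, the two intervals $J(2\kappa)$ share a point $z_0$.

The density $p^*$ is unimodal. For finite $b$, so is the density of $Z$. Indeed, as a function of $\eta$, it is proportional to $\eta^3$ times the log-concave density of $\eta$.

Fix $\epsilon\in(0,1/2)$. Eventually both laws give mass at least $1-\kappa/2$ to $[1-\epsilon,1+\epsilon]$. Any point of $J(\kappa)$ then has mass at least $\kappa/2$ on each side of it within this interval. By unimodality, each density is at least $\kappa/(4\epsilon)$ on its own $J(\kappa)$.

If $b=\infty$, then $Z=z_0$ and we are done. Otherwise, take the interval from $z_0$ to the smaller right endpoint of the two intervals $J(\kappa)$. It lies in both, and it has mass at least $\kappa$ under one of the laws. The integral of the product of the densities over it is thus at least $\kappa^2/(4\epsilon)$. Since $\epsilon$ is arbitrary, (b) follows.

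**(c)** By (b), we may assume $a_1\ge1/K_0$. Since $\mathbb P(\eta\sqrt Q\le u)\ge1/2$, we have $\mathbb P(Q\le u^2+o(1))\ge1/2-o(1)$ as $b\to\infty$, uniformly in $a$.

If $z$ lies between the first quartile and the median of $Q$, then $[0,z]$ and $[z,4]$ each have mass at least $1/4$. Unimodality gives $p(z)\ge1/16$. Together with Lemma B.2, this yields

$$u^2\ge\operatorname{med}(Q)-o(1)\ge1-\tfrac23a_1-o(1).$$

Let $\theta>2/3$ be the constant of Lemma B.4. With probability $1-o(1)$ we have $Z\ge1-\theta a_1$, and then $\delta(Z)\ge\ell(Z)/20$. In every case $\delta\ge-1$ and $\ell\le1$. Therefore

$$
D_{m-1,m}\ge\frac{u^3}{20}\,\mathbb E\big[\eta\,(Q^*)^{-3/2};\ \eta\sqrt{Q^*}>u\big]-o(1).
$$

The event has probability at least $\alpha$, and $\mathbb EQ^*\le5$. So the first term is bounded below by a positive constant, as in (a).

**(d)** By dominated convergence it suffices to treat $b=\infty$. Put $z=u^2$.

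At $(1,0,\dots,0)$, we have $Q^*=\chi_3^2$, and $z\ge1/3$ by Lemma B.2. The sign of $\delta(z)$ is that of $2-e^{z/2}\int_{z/2}^\infty e^{-y}y^{-1}dy$. The subtracted term is less than $\log(1+2/z)$ (Abramowitz and Stegun, 1964, 5.1.20), which is at most $\log7<2$.

At $(1,1,0,\dots,0)$ with $\alpha=1/2$, we have $Q^*=\chi_6^2$ and $z=2\log2$. The sign of $\delta(z)$ is that of $2z^{3/2}e^{-z/2}-\int_z^\infty\sqrt q\,e^{-q/2}dq$. Integration by parts and the Mills ratio bound $\int_y^\infty e^{-v^2/2}dv>\frac{y}{1+y^2}e^{-y^2/2}$ give

$$
\int_z^\infty\sqrt q\,e^{-q/2}dq>2\sqrt z\,e^{-z/2}\Big(1+\frac1{1+z}\Big)>2z^{3/2}e^{-z/2}.
$$

The last step is equivalent to $z<\sqrt2$, which holds because $2\log2<1.39$. ∎

### A.3 The Recursion for Whitened Data

Let $W=\sum_{k\le r}\sigma_k\mathbf u_k\mathbf v_k^\top$, so that $a_k=\sigma_k^2$. By orthogonal invariance, $\nabla\Phi(W)=\sum_k2\sigma_k\Phi_k\mathbf u_k\mathbf v_k^\top$, where terms with $\sigma_k=0$ vanish.

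The objective in (2.1) is strongly convex. It is invariant under flipping the signs of any pair $(\mathbf u_k,\mathbf v_k)$, and under reflections of the orthogonal complements. Its unconstrained minimizer therefore has the form $\sum_{k\le r}\sigma_k'\mathbf u_k\mathbf v_k^\top$, and this matrix is $\mathcal T(W)$. Stationarity reads

$$
\sigma_k'\big(\rho+2H_k(a')\big)=2\nu\sigma_k\Phi_k(a).\tag{A.2}
$$

Thus positive singular values stay positive, and zero ones stay zero.

Ties are preserved by symmetry. Strict order is preserved as well. Suppose $\sigma_k>\sigma_l$, and let $\bar\sigma$ replace both by their average. The strict triangle inequality, applied on the event that defines $\Phi(\bar\sigma)$, gives $\Phi(\bar\sigma)<\Phi(\sigma)$. (For $\alpha=1$, factor out $\mathbb E\eta$ first.) By convexity, $\partial\Phi/\partial\sigma_k>\partial\Phi/\partial\sigma_l$. The left side of (A.2) is the gradient of a convex symmetric function of $\sigma'$, so $\sigma_k'>\sigma_l'$.

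By Lemma B.1, for $k<l$ with $\sigma_k>0$ and $\alpha<1$,

$$
\frac{\sigma_l'}{\sigma_k'}=\omega\,\frac{\Phi_l}{\Phi_k}\,\frac{\sigma_l}{\sigma_k},\qquad\frac{\rho\tau}{1+\rho\tau}\le\omega\le1.\tag{A.3}
$$

Put $y_k=\sigma_k/\sigma_1$. Since $\mathcal T$ is scale-invariant and never zero, it induces a continuous map $y\mapsto y'$ of the compact set $\mathcal Y=\{1=y_1\ge\dots\ge y_r\ge0\}$. Call a compact subset of $\mathcal Y$ a *trap* if it is mapped into its relative interior.

By Proposition 2.1(b), an actual round differs from this map by $o_{\mathbb P}(1)$, uniformly in its input. Hence, **if the limiting orbit enters a trap, then with probability tending to one the actual orbit lies in the trap at all later times.**

### A.4 Proof of Theorem 3.1

**(i)** Let $R=\sum_ky_k^2$, and choose a non-integer $K>C_0^2K_0$. By (A.3) and Proposition 3.1(a), we always have $R'\le C_0^2R$. If $R\ge K_0$, part (b) gives $y_l'\le y_l$ for every $l$, strictly when $0<y_l<1$. Such an index exists when $R=K$. So $\{R\le K\}$ is a trap.

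If the orbit never entered it, $y$ would decrease to a fixed point with $R\ge K$ and $y_2<1$. At that point $0<y_2<1$, which contradicts strict decrease.

**(ii)** Constants may now depend on everything except $t$ and $\varepsilon$. We prove $y_m\to0$ for $m=r,r-1,\dots,3$ by downward induction. Suppose $y_k\to0$ for all $k>m$. By Proposition 3.1(c) and compactness, eventually $D_{m-1,m}\ge c$. By (3.1) and (A.3), the ratio $\varrho=y_m/y_{m-1}$ then satisfies

$$
\varrho'\le\varrho\,\big(1-c\,y_{m-1}^2(1-\varrho^2)\big).
$$

So $\varrho$ is eventually nonincreasing. It is less than $1$ because strict order is preserved. Hence either $\varrho\to0$ or $y_{m-1}^2$ is summable in time. In both cases $y_m\to0$.

It remains to construct a trap. For $\gamma\in(0,1)$, let $\Psi=(y_3/y_2)\,y_2^{\gamma}$, with $\Psi=0$ when $y_2=0$. This function is continuous, since $y_3\le\Psi\le y_3^\gamma$. By Proposition 3.1(d), there is $\epsilon_0>0$ with $y_2'\le(1-c)y_2$ whenever $y_2\le\epsilon_0$. Let $y_3$ be small enough that $D_{23}\ge c$ and $y_3\le\epsilon_0/2$.

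- If $y_2\le\epsilon_0$, then $y_3/y_2$ does not increase, so $\Psi'\le(1-c)^\gamma\Psi$.
- If $y_2>\epsilon_0$, then $y_3/y_2$ shrinks by a fixed factor $1-c'$ and $y_2'\le C_0y_2$, so $\Psi'\le(1-c')C_0^\gamma\Psi$.

For small $\gamma$, both factors are below $1$. Thus $\{\Psi\le\varepsilon\}$ is a trap for all small $\varepsilon$, and the orbit enters it within $O(\log(2/\varepsilon))$ rounds. ∎

### A.5 Proof of Theorem 3.2

Let $\mathcal K=\{y_2\ge1-\varepsilon,\ y_3\le\varepsilon\}$. At $(1,1,0,\dots,0)$, Proposition 3.1(c) and (d) give $\Phi_3<\Phi_2=\Phi_1$ and $D_{12}<0$. For small $\varepsilon$, we therefore have $\Phi_3<\Phi_1$ and $D_{12}<0$ throughout $\mathcal K$.

The first inequality gives $y_3'<\varepsilon$. By the second, $y_2\Phi_2/\Phi_1$ exceeds $y_2$ when $y_2<1$, and it equals $1$ when $y_2=1$. Its minimum over $\mathcal K$ thus exceeds $1-\varepsilon$. This minimum does not depend on $\rho$ or $\tau$. By (A.3), $\mathcal K$ is a trap once $\rho\tau$ is large. ∎

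### A.6 Proof of Theorem 3.3

Here $F=\frac\rho2\sum_ka_k-\mathbb Ef(Q)$, with $f(q)=\nu\sqrt q\,\mathbb E\eta-h(q)$. By Lemma B.1 and $\nu\ge1$,

$$f'(q)=\frac{\nu\,\mathbb E\eta-2\sqrt q\,h'(q)}{2\sqrt q}$$

is nonincreasing, and it is strictly decreasing near $0$. So $F$ is symmetric and strictly convex in $a$. By (A.2), a fixed point is a critical point of $F$ in its nonzero coordinates. Hence there is at most one fixed spectrum of each rank, and its nonzero entries are equal.

We have $\Phi(V)\ge\langle\nabla\Phi(W),V\rangle$, with equality at $V=W$. Strong convexity of (2.1) then gives the usual descent inequality for a difference of convex functions:

$$
F(\mathcal TW)\le F(W)-\frac\rho2\|\mathcal TW-W\|_F^2.
$$

The orbit is bounded, its steps tend to zero, and its limit points are fixed points. There are finitely many of these, so the orbit converges.

Suppose the limit has rank $j<r$. At the limit,

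$$
\nu\Phi_{j+1}-H_{j+1}=\mathbb Ef'(Q)>\mathbb Ef'(Q+a_1\chi_2^2)=\nu\Phi_1-H_1=\rho/2,
$$

where the left side may be infinite. By (A.2) and Fatou's lemma, $\liminf\sigma_{j+1}'/\sigma_{j+1}>1$ along the orbit. This contradicts $0<\sigma_{j+1}\to0$. So the limit has $r$ equal singular values, and it minimizes $F$.

Finally, the descent inequality shows that $\{y:F(\mathcal Ty)\le\min F+\epsilon\}$ is a trap for small $\epsilon>0$. Since strict order is preserved, these traps shrink to $(1,\dots,1)$ as $\epsilon\to0$. ∎

### A.7 Proof of Theorem 4.1

Zero is not a local minimizer, because $\Phi$ is a norm and $H=O(\|W\|_F^2)$. Suppose $W\ne0$ violates either bound. Then its rank $m$ is at least $3$, and $D_{m-1,m}>0$ by Proposition 3.1(b) or (c). Write $M^\top M=\sum_{k\le m}a_k\mathbf v_k\mathbf v_k^\top$, and set

$$
C_\epsilon=M^\top M+\epsilon(\mathbf v_{m-1}\mathbf v_m^\top+\mathbf v_m\mathbf v_{m-1}^\top).
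$$

For small $\epsilon\ne0$ *of either sign*, this moves $a_{m-1}$ and $a_m$ strictly apart while fixing their sum. By (3.1), $\Phi$ strictly increases. By Lemma B.1, $H$ does not increase. We now realize $C_\epsilon$ by matrices $W_\epsilon\to W$ whose penalty is concave in $\epsilon$.

Choose an orthonormal basis $U$ of the column space of $\Sigma_x^{1/2}W$ such that $U^\top\Sigma_x^{-1}U=\operatorname{diag}(e_1,\dots,e_m)$ with $0<e_1\le\dots\le e_m$. An RQ decomposition gives $\Sigma_x^{1/2}W=ULV^\top$, where $V$ has orthonormal columns and $L$ is upper triangular with positive diagonal. Then

$$\Sigma_{\tilde x}^{-1/2}C_\epsilon\Sigma_{\tilde x}^{-1/2}=VB_\epsilon V^\top,$$

where $B_\epsilon$ is affine in $\epsilon$ and $B_0=L^\top L$. Let $B_\epsilon=L_\epsilon^\top L_\epsilon$ be the Cholesky factorization, and put $W_\epsilon=\Sigma_x^{-1/2}UL_\epsilon V^\top$. This matrix has rank $m$, and its matrix $M_\epsilon$ satisfies $M_\epsilon^\top M_\epsilon=C_\epsilon$. With $e_0=0$,

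$$
\|W_\epsilon\|_F^2=\sum_{j=1}^m(e_j-e_{j-1})\sum_{k\ge j}\|\operatorname{row}_k(L_\epsilon)\|^2.
$$

The inner sum is the trace of the Schur complement of the leading $(j-1)\times(j-1)$ block of $B_\epsilon$. Schur complements are concave on positive definite matrices, so $\|W_\epsilon\|_F^2$ is concave in $\epsilon$. One of $W_{\pm\epsilon}$ therefore has no larger penalty than $W$, and hence strictly smaller $F$. So $W$ is not a local minimizer.

As in Section A.6, $\mathcal T$ does not increase $F$, so a fixed point that attracts a neighborhood is a local minimizer. The claim about $F_N$ follows from Proposition 2.1(a) and uniform coercivity. ∎

### A.8 Proof of Proposition 4.1

The matrix $c_N^{-1}\nabla H_N(W^{(0)})$ is the gradient of $c_N^{-2}H_N(c_N\,\cdot)$ at $W^{(0)}/c_N$. By (A.1) and convexity, it tends to $\nabla H(0)=0$. Writing $M=\sum_k\sigma_k\mathbf u_k\mathbf v_k^\top$, we obtain

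$$
c_N^{-1}\hat S\to\nu\nabla\Phi(W^{(0)})=\nu\,\Sigma_x^{1/2}\Big(\sum_{k\le r}2\sigma_k\Phi_k\mathbf u_k\mathbf v_k^\top\Big)\Sigma_{\tilde x}^{1/2}.
$$

All $r$ coefficients are positive, so the limit has rank $r$ and the stated column and row spaces. ∎

## Appendix B. Auxiliary Results

**Lemma B.1.** The function $h$ is concave, with $0\le h'\le1/(2\tau)$. The function $2\sqrt q\,h'(q)$ is nondecreasing and at most $\mathbb E\eta$. Consequently $H$ is concave and symmetric in $a$, and $0\le H_k\le H_l\le1/(2\tau)$ whenever $a_k\ge a_l$.

*Proof.* For $b=\infty$ this is immediate. For finite $b$, let $\beta=\sqrt q/\tau$, $\mathcal Z(\beta)=\sum_je^{\beta g_j}$ and $\pi_j=e^{\beta g_j}/\mathcal Z(\beta)$. Then $2\sqrt q\,h'(q)=\mathbb E(\log\mathcal Z)'(\beta)$, which is nondecreasing and at most $\mathbb E\max_jg_j$. Gaussian integration by parts gives $2\tau h'(q)=1-\mathbb E\sum_j\pi_j^2$. Finally, $\sum_j\pi_j^2=\mathcal Z(2\beta)/\mathcal Z(\beta)^2$ is nondecreasing in $\beta$, because $\log\mathcal Z$ is convex. ∎

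Let $Y=\sum_ia_i\chi^2_{n_i}$, with nonnegative weights that are not all zero. Its density $p$ is positive and smooth on $(0,\infty)$. It is also unimodal, since $Y$ is self-decomposable and all self-decomposable laws are unimodal (Yamazato, 1978). Let $T_ap$ be the density of $Y+a\chi_2^2$, so that $T_0p=p$. Comparing Laplace transforms gives

$$
T_{a'}p-T_ap=2(a-a')(T_aT_{a'}p)',\tag{B.1}
$$

$$
q\,p(q)=\sum_in_ia_iT_{a_i}p(q),\qquad\frac{\partial}{\partial a_i}\mathbb P(Y\le q)=-n_iT_{a_i}p(q).\tag{B.2}
$$

Chen and Rubin (1986) proved that $\operatorname{med}(\chi_n^2)>n-2/3$ for every real $n>0$. We need a version with unequal weights.

**Lemma B.2.** $\operatorname{med}(Q)\ge\mathbb EQ-\frac23a_1$.

*Proof.* Scale so that $a_1=1$. Fix an integer $L$ and put $\kappa=1/L$. For $w\in[0,1]^{rL}$, let

$$
Y_w=\sum_jw_j\chi_\kappa^2,\qquad z=\mathbb EY_w-\tfrac23-\kappa,\qquad\Pi(w)=\mathbb P(Y_w\le z).
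$$

The law of $Q$ is that of some $Y_w$. It suffices to show $\Pi\le1/2$ and then let $L\to\infty$.

Let $w$ maximize the continuous function $\Pi$. We may assume $z>0$. Let $p$ be the density of $Y_w$, with mode $z_0\ge0$. By (B.1) and (B.2),

$$
\partial_j\Pi=2\kappa w_j(T_{w_j}p)'(z),\qquad\partial_1\Pi-\partial_2\Pi=2\kappa(w_1-w_2)(T_{w_1}T_{w_2}p)'(z).
$$

Suppose that two coordinates, say $w_1\ge w_2$, lie in $(0,1)$. Then $v=T_{w_1}p$ satisfies $v'(z)=0$. On $(0,z_0]$ we have $2w_1v'=p-v>0$. On $(z_0,\infty)$, the function $e^{q/(2w_1)}v'(q)$ is nonincreasing, because its derivative has the sign of $p'$. Hence $v$ is nondecreasing up to $z$.

Since $v$ vanishes on the negative axis, it follows that $T_{w_2}v(z)<v(z)$. By (B.1), this means $(T_{w_1}T_{w_2}p)'(z)>0$. Moving $w_1$ and $w_2$ slightly apart with fixed sum then increases $\Pi$, a contradiction.

So at most one coordinate lies in $(0,1)$. If $j$ coordinates equal $1$, then $Y_w\ge\chi^2_{j\kappa}$ and $z\le j\kappa-2/3$. The Chen–Rubin bound gives $\Pi(w)\le1/2$. ∎

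**Lemma B.3.** Let $\Lambda(\lambda)=-\log\mathbb Ee^{-\lambda Y}=\sum_i\frac{n_i}2\log(1+2\lambda a_i)$. For $q>0$, let $\lambda(q)$ solve $\Lambda'(\lambda)=q$. Then

$$\frac{d}{dq}\log\big(q\,p(q)\big)\le\lambda(q).$$

*Proof.* Discard zero weights. Tilting $p$ by $e^{-\lambda q}$ replaces $a_i$ by $a_i/(1+2\lambda a_i)$ and the mean by $\Lambda'(\lambda)$. It therefore suffices to show $(qp)'\le0$ at $q=\mathbb EY$. Put $\Delta(a)=p(q)-T_ap(q)$. By (B.1) and (B.2),

$$
\sum_in_ia_i\Delta(a_i)=0,\qquad(qp)'(q)=\frac12\sum_in_i\Delta(a_i).
$$

By unimodality, there is $y_0\ge0$ such that $p(q)-p(q-y)$ is nonpositive for $0<y<y_0$ and nonnegative for $y>y_0$. Hence

$$
2ae^{y_0/(2a)}\Delta(a)=\int_0^\infty e^{(y_0-y)/(2a)}\big(p(q)-p(q-y)\big)\,dy
$$

is nondecreasing in $a$. Let $a_*$ be the smallest $a_i$ with $\Delta(a_i)\ge0$. Then $(a_i-a_*)\Delta(a_i)\ge0$ for every $i$, so $a_*\sum_in_i\Delta(a_i)\le\sum_in_ia_i\Delta(a_i)=0$. ∎

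**Lemma B.4.** There is an absolute constant $\theta\in(2/3,1)$ with the following property. Let $m\ge3$ and $a_1\ge\dots\ge a_m\ge0$ with $a_1>0$. Let $Q=\sum_{k\le m}a_kg_k^2$ and $Q^*=Q+a_{m-1}\chi_2^2+a_m\chi_2^2$. Then $\delta(z)\ge\ell(z)/20$ for every $z\ge\mathbb EQ-\theta a_1$.

*Proof.* Scale so that $z=1$, and put $\mu=1/(1-\theta)$. The hypothesis becomes

$$
a_1/\mu+a_2+\dots+a_m\le1.\tag{B.3}
$$

It suffices to show that $J=\ell(1)/(2p^*(1))$ is at most $0.95$. Lemma B.3, applied to $Y=Q^*$, gives

$$
J\le\frac12\int_1^\infty q^{-5/2}\exp\Big(\int_1^q\lambda(y)_+\,dy\Big)dq.\tag{B.4}
$$

We derive three bounds, for $m=3$, $m=4$ and $m\ge5$. Each is a continuous function of $\mu\ge3$ alone and is below $0.93$ at $\mu=3$. All three therefore stay below $0.95$ for some $\mu>3$, which proves the lemma.

*Case $m=3$.* Here $Q^*$ has seven degrees of freedom, and $\mathbb EQ^*=a_1+3a_2+3a_3\le\mu$ by (B.3). For $\lambda\ge0$, Jensen's inequality gives $\Lambda'(\lambda)\le\mu/(1+2\lambda\mu/7)$. Thus $\lambda(y)_+\le\frac72(1/y-1/\mu)_+$, and (B.4) yields

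$$
J\le\frac12\int_1^\mu q\,e^{-7(q-1)/(2\mu)}dq+\frac{\mu^2}3e^{-7(\mu-1)/(2\mu)}.
$$

At $\mu=3$, this equals $(39+66e^{-7/3})/49<0.93$.

*Cases $m\ge4$.* The exponent in (B.4) is at most $\int_1^\infty\lambda(y)_+dy=\sup_{\lambda\ge0}(\Lambda(\lambda)-\lambda)$. Using (B.3), and the fact that $a_{m-1}$ and $a_m$ are the smallest of $a_2,\dots,a_m$, we get

$$
\Lambda(\lambda)-\lambda\le\Big[\frac12\log(1+2\lambda a_1)-\frac{\lambda a_1}\mu\Big]+\sum_{i=2}^m\Big[\frac{m+3}{2(m-1)}\log(1+2\lambda a_i)-\lambda a_i\Big].
$$

Maximizing each bracket separately bounds the exponent by

$$
I_m=\frac12\Big(\log\mu-1+\frac1\mu\Big)+\frac{m+3}2\log\frac{m+3}{m-1}-2.
$$

This decreases in $m$. At $\mu=3$ we have $I_4<1.19$ and $I_5<1$.

For $m\ge5$, (B.4) gives $J\le e^{I_5}/3$, which is below $e/3<0.93$ at $\mu=3$.

For $m=4$, $Q^*$ has eight degrees of freedom, so also $\lambda(y)\le4/y$. Hence

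$$
J\le\frac12\int_1^\infty q^{-5/2}\min(q^4,e^{I_4})\,dq=\frac8{15}e^{5I_4/8}-\frac15,
$$

which is below $0.93$ at $\mu=3$. ∎
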